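\documentclass[aps,prl,onecolumn]{revtex4}
\usepackage{amsmath,amssymb}

\begin{document}

\title{Exact phase diagram of the Barab\'asi model with stochastic task selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Priority lists explain the waiting time exponent $\alpha=1$ of human dynamics as a property of the extremal limit, in which the most urgent task is always executed. We solve Barab\'asi's stochastic version of the model, where a task of priority $x$ is selected with probability proportional to $x^\gamma$. The solution covers every $\gamma>0$, every list length $L\geq2$, and every priority density on $[0,1]$ that is continuous and positive at zero. The original prediction $\alpha=1+1/\gamma$ holds only for $\gamma\leq1$. For larger $\gamma$ almost all tasks are executed at once, and the histogram of the remaining ones has $\alpha=3-\gamma$ for $1<\gamma\leq2$ and $\alpha=1$ for all $\gamma>2$. We obtain the amplitudes exactly. For $\gamma>2$ the same exponent appears in the stationary state produced by adding random selections, in the limit where these become rare. Finally, for uniform priorities, we prove that $\alpha=1$ holds in a cumulative sense for every protocol, with or without memory, whose errors obey an explicit power law bound.
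\end{abstract}

\maketitle

The time that a person takes to answer a message is very unevenly distributed. The measured distributions have been described by power laws $\tau^{-\alpha}$, with $\alpha\approx1$ for email and $\alpha\approx3/2$ for letters \cite{barabasi,group}. Barab\'asi attributed these laws to the competition between tasks of different priorities on a list of fixed length $L$ \cite{barabasi}. Nobody ranks tasks without error, and so this explanation depends on how far its exponent survives changes in the selection rule.

Most exact results concern the rule that executes the highest priority task with probability $p$, and a random task otherwise. V\'azquez solved its stationary state for $L=2$ \cite{vazquez}. He found a $1/\tau$ law whose cutoff diverges, and whose amplitude vanishes, as $p\to1$. Anteneodo treated longer lists \cite{anteneodo}. At $p=1$ the dynamics is a nonstationary process of records \cite{gabrielli,komjathy}. Komj\'athy, Simon and V\'ag\'o considered more general rules for $L=2$, including selection in proportion to the priority, when the probability of selecting the new task is bounded away from one \cite{komjathy}. In these works a $1/\tau$ law without cutoff requires a limit in the parameters.

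The first derivation of $\alpha=1$ used a different rule, introduced as an analytical device \cite{barabasi}. A task of priority $x$ is selected with probability proportional to $x^\gamma$. Treating this probability as constant in time gives $\alpha=1+1/\gamma$, which tends to one as $\gamma\to\infty$. V\'azquez showed, however, that the mean waiting time is at most $L$ under any protocol \cite{vazquez}. For $\gamma>1$ the predicted distribution has an infinite mean, so it cannot be the distribution generated by the list. To our knowledge the true behavior has not been determined.

In this work we determine it for all $\gamma$ and $L$. There are two transitions, and the exponent is
\begin{equation}
\alpha=\begin{cases}1+1/\gamma\ ,&0<\gamma\leq1\\ 3-\gamma\ ,&1\leq\gamma\leq2\\ 1\ ,&\gamma\geq2\ .\end{cases}
\label{alpha}
\end{equation}
For $\gamma\geq1$ it describes the vanishing fraction of tasks that are not executed at once, as does the $1/\tau$ law of Ref.~\cite{vazquez}. Thus $\alpha=1$ occupies a whole phase, in which it requires neither extremal selection nor the tuning of a parameter. We then recover this exponent in a stationary state, and extend it to protocols that are specified only by a bound on their errors.

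\medskip
{\it Model and main result:} The list contains $L\geq2$ tasks. Priorities are drawn independently from a density $\rho$ on $[0,1]$, continuous at zero, with $c=\rho(0)>0$. At each step task $i$ is executed with probability
\begin{equation}
\frac{w_i}{w_1+\dots+w_L}\ ,\qquad w_i=x_i^\gamma\ ,
\label{rule}
\end{equation}
and is replaced by a new task. This is the normalized form of Barab\'asi's rule, known in choice theory as Luce's rule \cite{luce}. The task just added is called new, and the other $L-1$ are called old. The waiting time $\tau$ of a task is the number of selections in which it takes part, and the task is {\it delayed} if $\tau\geq2$. Let $N_n(\tau)$ be the number of tasks with waiting time $\tau$ executed in the first $n$ steps, and let $N(\tau)=N_\infty(\tau)$.

Put $a=1/\gamma$, and let $\nu$ be the law of a new weight $w$. About $\nu$ we use only that $0<w\leq1$ and that $\nu((0,y])\sim cy^a$ as $y\to0$. Brackets denote expectations, and $\sim$ means that the ratio tends to one. The symbol $\lesssim$ denotes an inequality up to a factor that depends only on fixed parameters. Define
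\begin{equation}
\psi(s)=\Big\langle\frac{s}{s+w}\Big\rangle\ ,\qquad \mu=\Big\langle\frac1w\Big\rangle\ ,\qquad \kappa=\frac{c\pi a}{\sin\pi a}\quad(a<1)\ .
\end{equation}
A new task is delayed with probability $\psi(V)$ when the old tasks have total weight $V$. The mean $\mu$ is finite exactly when $\gamma<1$.

\medskip
\noindent{\bf Theorem 1.} {\it Let $L\geq2$ and let $\rho$ be as above.

(i) If $\gamma<1$, then almost surely $N_n(\tau)/n\to P_\tau$ for every $\tau$, where $P_\tau$ is a probability distribution with
\begin{equation}
P_\tau\sim ca\,\Gamma(1+a)\Big(\frac{L-1}{\mu}\Big)^{a}\,\tau^{-1-1/\gamma}\ .
\label{phase1}
\end{equation}

(ii) If $1\leq\gamma\leq2$, then almost surely $N_n(1)/n\to1$, while for every $\tau\geq2$ we have $N_n(\tau)\to\infty$ and $N_n(\tau)/N_n(2)\to Q_\tau/Q_2$. Here
\begin{equation}
Q_\tau=\Big\langle\frac{\psi(w)^2[1-\psi(w)]^{\tau-2}}{w}\Big\rangle\sim c\,\kappa^{\gamma-1}\Gamma(3-\gamma)\,\tau^{\gamma-3}
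\label{phase2}
\end{equation}
does not depend on $L$, and $\kappa^{\gamma-1}$ is read as $1$ when $\gamma=1$.

(iii) If $\gamma>2$, then $\langle N(\tau)\rangle$ is finite for every $\tau\geq2$, and
\begin{equation}
\langle N(\tau)\rangle\sim\frac{C}{\tau}\ ,\qquad C=L\,\frac{\sin\pi a}{\pi}\int_0^\infty\frac{1-G(y)^{L-1}}{y^{1+a}}\,dy\ ,\qquad G(y)=\frac{\sin\pi a}{\pi}\int_y^\infty\frac{dz}{z^a(1+z)}\ .
\label{phase3}
\end{equation}
The same law is seen in a single run. Almost surely, for every $0<\beta\leq1$,
\begin{equation}
\sum_{\tau=2}^{m}N(\tau)\sim C\ln m\ ,\qquad \sum_{2\leq\tau\leq n^\beta}N_n(\tau)\sim\beta\,C\ln n\ .
\label{single}
\end{equation}}

The amplitude $C$ does not depend on $\rho$. For $L=2$ an integration by parts gives
\begin{equation}
C=\frac{\gamma}{\pi}\tan\frac{\pi}{\gamma}\ ,
\label{C2}
\end{equation}
which diverges at the transition $\gamma=2$. In the opposite limit $\gamma\to\infty$, the substitution $y=z^{-\gamma}$ gives $C\to L\int_0^1(1-z^{L-1})dz=L-1$. This is the rate, per unit of $\ln n$, at which an independent sequence produces a value among its $L-1$ lowest so far, as expected for extremal selection.

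\medskip
{\it Continuous time:} We use the standard embedding in exponential clocks \cite{athreya}. Each task occupies one of $L$ slots and is executed at rate $w$, after which a new task is born in the same slot. The order of the executions obeys (\ref{rule}). The slots are now independent renewal processes, each being a trap model of Bouchaud's type \cite{bouchaud}. The waiting time of a task is one plus the number of renewals of the other slots during its lifetime. The probability that a lifetime exceeds $t$ is $F(t)=\langle e^{-wt}\rangle$, and
\begin{equation}
F(t)\sim c\,\Gamma(1+a)\,t^{-a}\ ,\qquad |F'(t)|\sim ca\,\Gamma(1+a)\,t^{-1-a}\ ,\qquad |F'|\leq1\ .
\label{F}
\end{equation}

Let $w(t)$ be the weight in a slot at time $t$, so that $u(t)=\langle w(t)\rangle\leq1$ is the renewal density. The weight jumps from $v$ into $dw$ at rate $v\,\nu(dw)$, and is therefore reversible with respect to $\nu(dv)/v$. Its semigroup ${\cal P}_t$ is self-adjoint in the corresponding $L^2$ space, so $u(t)=(w,{\cal P}_tw)$ is nonincreasing.

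The Laplace transform of $u$ is $1/\psi-1$. As $s\to0$ we have $\psi(s)\sim\kappa s^a$ for $a<1$, and $\psi(s)\sim cs\ln(1/s)$ for $a=1$. Karamata's theorem for monotone densities \cite{feller} gives
\begin{equation}
u(t)\sim\frac{t^{a-1}}{\kappa\,\Gamma(a)}\quad(a<1)\ ,\qquad u(t)\sim\frac{1}{c\ln t}\quad(a=1)\ .
\label{u}
\end{equation}
The first transition occurs where the mean lifetime $\mu$ diverges. The second occurs where $\int u^2$ becomes finite. This is the familiar condition for two independent renewal processes to meet only finitely often (see, e.g., Ref.~\cite{bai}).

\medskip
{\it Weak selection, $\gamma<1$:} The old weights form an irreducible Markov chain. It is reversible with respect to the probability measure $\varpi=\prod_{j<L}\nu(dv_j)/(\mu v_j)$, because the flux for exchanging $v_j$ with a new weight $w$ is symmetric in $v_j$ and $w$. The ergodic theorem gives $N_n(\tau)/n\to P_\tau$, the waiting time distribution of a task added to old tasks of law $\varpi$.

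We first show that $P_\tau$ is nonincreasing. Fix the weight $w$ of this task and put $V=\sum_jv_j$. While it waits, the other weights evolve by the substochastic kernel $Kf=(w+V)^{-1}\sum_jv_jE_jf$, where $E_j$ averages $v_j$ over $\nu$. In $L^2((w+V)\varpi)$ this kernel is self-adjoint, and
\[
(f,Kf)=\frac1\mu\sum_j\int(E_jf)^2\,d\varpi\geq0\ .
\]
Thus $0\leq K\leq1$. The probability that $\tau=k+1$ is $w\,(f,K^kf)$ with $f=1/(w+V)$, and this is nonincreasing in $k$.

Now let $t_k$ be the time of the $k$-th renewal among the other slots, so that $\Pr(\tau>k)=\langle F(t_k)\rangle$. Almost surely $t_k/k\to\mu/(L-1)$. Since $t_k$ dominates a sum of $k$ independent exponentials of rate $L-1$, the variables $(k/t_k)^a$ are uniformly integrable for large $k$. Hence
\[
\Pr(\tau>k)\sim c\,\Gamma(1+a)\Big(\frac{L-1}{\mu k}\Big)^a\ ,
\]
and the monotonicity of $P_\tau$ gives (\ref{phase1}).

\medskip
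{\it Intermediate selection, $1\leq\gamma\leq2$:} Consider first $L=2$. The old weight $v_n$ has the transition kernel
\[
[1-\psi(v)]\,\delta_v(dw)+\frac{v}{v+w}\,\nu(dw)\ ,
\]
which is reversible with respect to the infinite measure $\nu(dv)/v$. This kernel is at least $(v/2)\,\nu(dw)$, so at each step the chain restarts from $\nu$ with probability $v/2$. When one slot renews, the old weight is the weight in the other slot. Therefore
\[
\sum_{n\geq1}\langle v_n\rangle=2\int_0^\infty u(t)^2\,dt=\infty\ .
\]
The number of restarts has an infinite mean, so it is almost surely infinite, and the chain is Harris recurrent.

We apply the ratio ergodic theorem \cite{meyn}. For such a chain, the ratio of the numbers of visits to two sets tends almost surely to the ratio of their invariant measures, provided one of these is finite and positive. We use it for blocks of consecutive steps, recording also the new weights and the times between executions. The invariant measure of the event that the new task has waiting time $\tau\geq2$ is
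\[
\int\frac{\nu(dv)}{v}\int\nu(dw)\,\frac{v}{v+w}\,[1-\psi(w)]^{\tau-2}\,\psi(w)=Q_\tau\ .
\]
This is finite because $\psi(w)^2/w$ is bounded for $a\geq1/2$. The measure of the event $\tau=1$ is $\langle[1-\psi(w)]/w\rangle=\infty$. Hence, for $\tau\geq2$,
\begin{equation}
N_n(\tau)\to\infty\ ,\qquad \frac{N_n(\tau)}{N_n(2)}\to\frac{Q_\tau}{Q_2}\ ,\qquad \frac{N_n(\tau)}{N_n(1)}\to0\qquad(L=2)\ .
\label{pair}
\end{equation}
The behavior of $\nu$ and $\psi$ near zero gives, also when $\gamma=1$,
\[
\Big\langle\frac{\psi(w)^2}{w}\ ;\ \psi(w)\leq z\Big\rangle\sim\frac{c\,\kappa^{\gamma-1}}{3-\gamma}\,z^{3-\gamma}\qquad(z\to0)\ .
\]
Integrating $(1-z)^{\tau-2}$ against this distribution yields the asymptotic form in (\ref{phase2}).

For $L>2$, each pair $e$ of slots defines a list with two tasks. Let $N^e(\tau)$ be its histogram at a given time. Call a task of this pair {\it disturbed} if a slot outside $e$ renews during its lifetime. We claim that, for fixed $\tau\geq2$, the fraction of disturbed tasks among those counted by $N^e(\tau)$ tends to zero almost surely.

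By the ratio theorem, the fraction with lifetime greater than $\ell$ has a limit, and this limit vanishes as $\ell\to\infty$. So fix $\ell$, and let $s_1<s_2<\dots$ be the execution times of the counted tasks, with $s_0=0$. Let $\eta_i$ indicate that a given outside slot renews in $[s_i-\ell,s_i]$. It suffices to show that the averages of the $\eta_i$ tend to zero.

The pair renews at a rate of at most $2$, so the gaps $s_{i+1}-s_i$ dominate independent exponentials of rate $2$. By a Chernoff bound and the Borel--Cantelli lemma, for all large $m$ we have $s_j-s_i\geq\sqrt m/4$ whenever $0\leq i\leq j-\sqrt m$ and $j\leq m$. Condition on the pair, which is independent of the outside slot. For such $i,j$ with $i\geq\sqrt m$, the renewal property and the monotonicity of $u$ give $\langle\eta_i\eta_j\rangle\leq[\ell\,u(\sqrt m/4-\ell)]^2$. Thus, by (\ref{u}),
\[
\Big\langle\Big(\frac1m\sum_{i\leq m}\eta_i\Big)^2\Big\rangle\lesssim\frac{1}{\sqrt m}+\frac{1}{\ln^2m}\ .
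\]
This is summable along the powers of two, which proves the claim.

Take a task of the full list with waiting time $\tau\geq2$. If exactly one other slot renews during its lifetime, it is an undisturbed task counted by exactly one $N^e(\tau)$, and the converse also holds. Otherwise it is a disturbed task counted by some $N^e(\tau')$ with $2\leq\tau'<\tau$. Therefore, at the time of the $n$-th step,
\[
N_n(\tau)=\sum_eN^e(\tau)+o\Big(\sum_eN^e(2)\Big)\ .
\]
With (\ref{pair}) this proves the statements about $\tau\geq2$, and also that $N_n(\tau)/n\to0$. Finally, V\'azquez's inequality $\sum_\tau\tau N_n(\tau)\leq Ln$ \cite{vazquez} bounds the fraction of tasks with $\tau>k$ by $L/k$. Hence $N_n(1)/n\to1$.

\medskip
{\it Strong selection, $\gamma>2$:} Now $a<1/2$. Let $R(s)$ be the time from $s$ to the next renewal of a slot. Decomposing according to the last renewal in $(s,s+r]$ gives
\begin{equation}
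\Pr(R(s)\leq r)=\int_0^ru(s+r-z)F(z)\,dz\lesssim\min\{1,(r/s)^{1-a}\}\ .
\label{R}
\end{equation}
This probability is nonincreasing in $s$. Since $R(s)$ is exponential with the random rate $w(s)$, its density is nonincreasing, and at $r$ it is at most $\Pr(R(s)\leq r)/r$. The Dynkin--Lamperti theorem \cite{feller} states that $\Pr(R(s)>sy)\to G(y)$ as $s\to\infty$.

Let $S_k$ be the sum of $k$ independent lifetimes, with density $h_k$. Truncation at $r$ and Markov's inequality give $\Pr(S_k\geq r)\lesssim kr^{-a}$. The lifetime density is bounded, so Gnedenko's local limit theorem \cite{ibragimov} applies. It states that $k^\gamma h_k(k^\gamma y)$ converges, uniformly in $y$, to a bounded continuous stable density $h(y)$. In particular $h_k\lesssim k^{-\gamma}$.

The probability of exactly $k\geq1$ renewals of a slot in $(0,r]$ is $\pi_k(r)=\int_0^rh_k(r-z)F(z)\,dz$, while $\pi_0=F$. It follows that
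\begin{equation}
k\,\pi_k(k^\gamma y)\to c\,\Gamma(1+a)\int_0^yh(y-z)\,z^{-a}\,dz
\label{local}
\end{equation}
locally uniformly in $y>0$. We also have
\begin{equation}
\pi_{k-1}(r)\lesssim r^{-a}\min\{1,(1+r)/k^\gamma\}\qquad(k\geq1)\ .
\label{pi}
\end{equation}
Indeed, $h_k\lesssim k^{-\gamma}$ gives $\pi_k(r)\lesssim k^{-\gamma}r^{1-a}$, so it remains to prove $\pi_k(r)\lesssim r^{-a}$ for $r\geq k^\gamma$. Split $S_k$ into two halves. If $S_k\geq r/2$ then one half is at least $r/4$, so $h_k\lesssim k^{1-\gamma}r^{-a}$ on $[r/2,\infty)$. For $k=1$ this follows directly from (\ref{F}). In the integral for $\pi_k$, the range $z\leq\min\{k^\gamma,r/2\}$ therefore contributes $O(r^{-a})$. The range $k^\gamma<z\leq r/2$ contributes at most $F(k^\gamma)\Pr(S_k\geq r/2)\lesssim r^{-a}$, and the range $z>r/2$ at most $F(r/2)$.

Next let $Y_1,\dots,Y_{L-1}$ be the numbers of renewals of $L-1$ slots in $(s,s+r]$, and let $Y$ be their sum. For $j\geq1$,
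\begin{equation}
\Pr(Y_1=j)=\big\langle\pi_{j-1}(r-R(s))\ ;\ R(s)\leq r\big\rangle\ .
\label{Y1}
\end{equation}
We split this expectation at $R(s)=r/2$ and use (\ref{R}), (\ref{pi}) and the bound on the density of $R(s)$. If $Y=k$ then some $Y_i\geq k/L$, and we may condition on the others. We obtain, for $k\geq1$,
\begin{equation}
\Pr(Y_1=k)+\Pr(Y=k)\lesssim r^{-a}\min\{1,(1+r)/k^\gamma\}\,\min\{1,(r/s)^{1-a}\}\ .
\label{Y}
\end{equation}

A task born at time $s$ has waiting time $k+1$ with probability $q_k(s)=\int_0^\infty|F'(r)|\Pr(Y=k)\,dr$, so that
\begin{equation}
\langle N(k+1)\rangle=Lq_k(0)+L\int_0^\infty u(s)\,q_k(s)\,ds\ .
\label{N}
\end{equation}
Fix $\theta$ with $a<\theta<\min\{2a,1-a\}$. Bounding the last factor in (\ref{Y}) either by $1$ or by $(r/s)^\theta$ gives
\begin{equation}
q_k(s)\lesssim k^{-2}\min\{1,(k^\gamma/s)^\theta\}\ .
\label{q}
\end{equation}
In particular (\ref{N}) is finite.

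We now show that $k\langle N(k+1)\rangle$ converges. Put $s=k^\gamma\sigma$ and $r=k^\gamma y$, with $\sigma,y>0$ fixed. If $j/k\to\xi>0$, then $k\Pr(Y_1=j)$ has a limit that is continuous in $\xi$. This follows from (\ref{local}), (\ref{Y1}) and the convergence of $R(s)/s$. The values of $R(s)$ close to $r$ contribute uniformly little, by (\ref{pi}) and the bound on the density.

Moreover $k\Pr(Y_1=j)$ is bounded uniformly in $j\geq1$, we have $\Pr(Y_1=0)\to G(y/\sigma)$, and $Y_1/k$ is tight by the stable limit theorem. Thus $Y_1/k$ converges in law, and its limit has no atom except at zero. Decompose the event $Y=k$ according to the first index $i$ with $Y_i\geq1$, and condition on $Y_{i+1}+\dots+Y_{L-1}$. Bounded convergence then shows that $k\Pr(Y=k)$ converges.

After multiplication by $k$, the last term of (\ref{N}) becomes
\[
L\iint\big[k^{\gamma-1}u(k^\gamma\sigma)\big]\,\big[k^{\gamma+1}|F'(k^\gamma y)|\big]\,\big[k\Pr(Y=k)\big]\,d\sigma\,dy\ ,
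\]
and each bracket converges. By (\ref{Y}), the region $r\leq1$ contributes $O(k^{1-\gamma})$. Elsewhere the integrand is dominated by a multiple of
\[
\sigma^{a-1}\,y^{-1-2a}\min\{1,y\}\,\min\{1,(y/\sigma)^{1-a}\}\ ,
\]
which is integrable because $a<1/2$. Since $kq_k(0)\to0$, the limit of $\tau\langle N(\tau)\rangle$ exists.

To find its value, let $D(t)$ be the number of delayed tasks born in $(0,t]$. Its mean is $\Lambda(t)=\int_0^t\lambda(s)\,ds$, where
\begin{equation}
\lambda(s)=L\,u(s)\int_0^\infty|F'(r)|\,\big[1-\Pr(R(s)>r)^{L-1}\big]\,dr\ .
\label{lambda}
\end{equation}
Put $r=sy$ and use (\ref{F}), (\ref{u}) and the Dynkin--Lamperti theorem, with domination by (\ref{R}). This gives $s\lambda(s)\to aC$, and so $\Lambda(t)\sim aC\ln t$. Write $M(m)=\sum_{\tau=2}^mN(\tau)$. By (\ref{q}),
\begin{equation}
\big\langle|M(m)-D(m^\gamma)|\big\rangle\leq L+L\int_0^{m^\gamma}\!u(s)\sum_{k\geq m}q_k(s)\,ds+L\int_{m^\gamma}^\infty\!u(s)\sum_{1\leq k<m}q_k(s)\,ds\lesssim1\ .
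\label{MD}
\end{equation}
Hence $\langle M(m)\rangle\sim C\ln m$. The limit of $\tau\langle N(\tau)\rangle$ must therefore be $C$, which proves (\ref{phase3}).

\medskip
{\it Fluctuations:} To prove (\ref{single}) we show that ${\rm Var}\,D(t)\lesssim\ln t$. When the weights are ${\bf w}=(w_1,\dots,w_L)$, delayed tasks are born at the rate
\[
g({\bf w})=\sum_iw_i\,\psi\Big(\sum_{j\neq i}w_j\Big)\lesssim\sum_{i\neq j}w_i\,w_j^a\ .
\]
Put $I(t)=\int_0^tg({\bf w}(s))\,ds$, and let $A(t)$ be the sum of $\psi(V)$ over the births in $(0,t]$. Then $A-I$ is a martingale, and $D-A$ is a sum of martingale differences indexed by the births. Each has second moment at most $\Lambda(t)$. It therefore suffices to bound the variance of $I(t)$.

We need two estimates for a single slot. For $s\geq1$ we have $\Pr(R(s)>r)\leq F(r)(1+\int_0^su)\lesssim(s/r)^a$. Since $R(s)$ is exponential with rate $w(s)$, this bound and (\ref{R}) give $\Pr(sw(s)\leq y)\lesssim y^a$ and $\Pr(sw(s)\geq y)\lesssim y^{a-1}$. Thus
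\begin{equation}
\big\langle(sw(s))^b\big\rangle\lesssim1\qquad(-a<b<1-a,\ s\geq1)\ .
\label{moments}
\end{equation}
Now let $(\chi(w),b)$ be either $(w,1-a)$ or $(w^a,a)$. In both cases $\chi(w)\leq w^b$ and $\langle\chi(w(r))\rangle\lesssim r^{-b}$ for all $r>0$. For a slot started from the weight $v$, conditioning on the first renewal gives
\begin{equation}
\langle\chi(w(r))\rangle_v=\chi(v)e^{-vr}+\int_0^rve^{-vz}\langle\chi(w(r-z))\rangle\,dz\lesssim r^{-b}\min\{1,vr\}^b\ .
\label{start}
\end{equation}
Let $w_*$ be the second largest entry of ${\bf w}$. By the independence of the slots,
\begin{equation}
\langle g({\bf w}(r))\rangle_{\bf w}\lesssim r^{-1}\min\{1,w_*r\}^a\ .
\label{g}
\end{equation}
In particular $\langle I(t)\rangle_{\bf w}\lesssim\ln t$ for $t\geq2$, uniformly in ${\bf w}$.

Fix $0<\epsilon<\min\{a,1-2a\}$. We claim that, for $1\leq s\leq t$,
\begin{equation}
\langle I(t)\rangle_{\bf w}\leq\Lambda(t)-\Lambda(s)+O(Z_s({\bf w}))\ ,\qquad Z_s({\bf w})=1+(sw_*)^\epsilon+\sum_l(sw_l)^{-\epsilon}\ .
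\label{claim}
\end{equation}
By (\ref{g}), the times $r\leq2s$ contribute $O(1+(sw_*)^\epsilon)$. For $r>2s$, let $d$ be the time by which all the initial tasks have been executed. On the event $d>r/2$, the Markov property at $r/2$ and (\ref{g}) bound the contribution by a multiple of $r^{-1}\sum_le^{-w_lr/2}$. Its integral over $r>2s$ is $O(Z_s)$.

On the event $d\leq r/2$, condition on the first renewal time of each slot. The slots are then independent copies of the original process, each of which has run for a time of at least $r-d$. Both $u$ and the probability (\ref{R}) are nonincreasing in time, so the conditional mean of $g$ is at most $\lambda(r-d)$. Since $r-d\geq s$, the integral over $r$ is at most $\Lambda(t)-\Lambda(s)$. This proves (\ref{claim}).

Furthermore $\langle g({\bf w}(s))Z_s({\bf w}(s))\rangle\lesssim1/s$. To see this, consider the term $w_iw_j^a$ in the bound for $g$, and use $w_*\leq\sum_{l\neq i}w_l$ and $w_i(sw_i)^{-\epsilon}\leq w_i+1/s$. Slot $i$ then contributes a factor $O(s^{a-1})$. By (\ref{moments}), slot $j$ contributes $O(s^{-a})$ and every other slot $O(1)$. The Markov property now gives, for $t\geq2$,
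\[
\langle I(t)^2\rangle=2\int_0^t\big\langle g({\bf w}(s))\,\langle I(t-s)\rangle_{{\bf w}(s)}\big\rangle\,ds\leq2\int_0^t\lambda(s)[\Lambda(t)-\Lambda(s)]\,ds+O(\ln t)=\Lambda(t)^2+O(\ln t)\ .
\]
The times $s\leq1$ have been absorbed in the error term by the uniform bound after (\ref{g}). This is the required variance estimate.

Apply Chebyshev's inequality and the Borel--Cantelli lemma along $t=e^{j^2}$, and interpolate by monotonicity. We get $D(t)\sim aC\ln t$ almost surely. The same argument, with Markov's inequality and (\ref{MD}), gives $M(m)\sim C\ln m$.

Finally, the mean number of steps up to time $t$ is $O(t^a)$. For every $\delta>0$, Markov's inequality along the powers of two shows that this number is eventually at most $t^{a+\delta}$. All but $L$ of the tasks born by time $t$ have been executed by then, and a task executed within $m$ steps has $\tau\leq m$. Thus, for large $m$ and all $n\geq m$,
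\[
D\big(m^{1/(a+\delta)}\big)-L\leq\sum_{\tau=2}^mN_n(\tau)\leq M(m)\ .
\]
Taking $m=\lfloor n^\beta\rfloor$ and letting $\delta\to0$ completes the proof of Theorem 1. \hfill$\square$

\medskip
{\it Stationary state:} For $\gamma>2$ the list ages, and only about $C\ln n$ of the first $n$ tasks are delayed. Occasional random selections restore stationarity, and the exponent survives.

\medskip
\noindent{\bf Theorem 2.} {\it Let $L\geq2$, $\gamma>2$, and let $\rho$ be as above. At each step use the rule (\ref{rule}) with probability $p<1$, and select uniformly at random otherwise. Let $P_\tau$ be the stationary waiting time distribution. For every $\tau\geq2$ the limit $W_\tau=\lim_{p\to1}P_\tau/(1-p)$ exists, and
\begin{equation}
W_\tau\sim\Big(1-\frac1L\Big)\,\frac{\gamma}{\pi}\tan\frac{\pi}{\gamma}\ \frac1\tau\ .
\label{W}
\end{equation}}

For $L=2$ and $\gamma\to\infty$ the right side becomes $1/(2\tau)$, in agreement with V\'azquez's solution \cite{vazquez}.

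To prove the theorem, note that any $L-1$ consecutive steps remove all the old tasks with a probability bounded below. The stationary state therefore exists and is unique. Cut the trajectory into runs, each ending with a random selection. Their lengths are geometric with mean $1/(1-p)$, and $P_\tau/(1-p)$ is the mean number of tasks with waiting time $\tau$ per run.

A run starts with a new task in some slot. In continuous time, its first $n$ steps under (\ref{rule}) are completed by the $n$-th renewal $S_n$ of that slot, and $\Pr(S_n>n^{2\gamma})\lesssim1/n$. By the uniform bound after (\ref{g}), these steps create on average $O(\ln n)$ delayed tasks. The stationary probability $\delta$ that a task is delayed is therefore $O((1-p)|\ln(1-p)|)$. Since $\delta\geq p\langle\psi(V)\rangle$, the total old weight $V$ tends to zero in probability as $p\to1$.

The decision to select at random is independent of the past. With probability $1-1/L$ such a selection removes an old task. The next run then starts with two independent weights of law $\nu$, and $L-2$ weights that tend to zero. Otherwise it starts with one weight of law $\nu$, and $L-1$ that tend to zero. The tasks that meet a random selection at one of their steps $2,\dots,\tau$ number at most $\tau\delta$ per run on average, and can be discarded.

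By (\ref{start}), the renewal density is $O(t^{a-1})$ for any initial weight. Hence the bounds in (\ref{R}) and (\ref{q}) hold for any initial weights. The tasks born later than a time $t$ into the run thus contribute $O(t^{a-\theta})$, uniformly in $p$. The number born before $t$ is dominated by $L$ plus a Poisson variable. With probability tending to one, the run outlasts all of these that have weights of law $\nu$, and the slots of vanishing weight stay silent meanwhile. Letting $p\to1$ and then $t\to\infty$, we obtain
\[
W_\tau=\Big(1-\frac1L\Big)\big[\langle N(\tau)\rangle+q_{\tau-2}(0)-q_{\tau-1}(0)\big]\ ,
\]
where the bracket is evaluated for a list of two tasks. Its last two terms account for the initial task that has already waited one step, and they are $O(\tau^{-2})$ by (\ref{q}). Equation (\ref{W}) follows from (\ref{phase3}) and (\ref{C2}). \hfill$\square$

\medskip
{\it General protocols:} The exact amplitudes rely on the form of (\ref{rule}), but the exponent $\alpha=1$ does not. Consider any selection rule, possibly random and dependent on the entire history. Let $x_{\max}$ be the highest priority on the list and $x_{\rm sel}$ the selected one.

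\medskip
\noindent{\bf Theorem 3.} {\it Let $L\geq2$ and let the priorities be uniform on $[0,1]$. Suppose that at every step, given the history and the current list,
\begin{equation}
\Pr(x_{\rm sel}\leq z\,x_{\max})\leq Bz^\gamma\qquad(0<z<1)\ ,
\label{error}
\end{equation}
where $\gamma>1$ and $B\gamma<(\gamma-1)^2$. Then there are constants $0<c_1<c_2$ such that almost surely, for all large $m$,
\begin{equation}
c_1\ln m\leq\sum_{\tau=2}^mN_m(\tau)\leq\sum_{\tau=2}^mN(\tau)\leq c_2\ln m\ .
\label{universal}
\end{equation}}

A power law histogram can satisfy (\ref{universal}) only if $\alpha=1$. The condition on $B$ and $\gamma$ does not involve $L$. For $B=1$, for instance, any $\gamma\geq3$ suffices.

For the proof, let $b$ be the highest old priority and $y$ the new priority. Call a step a {\it swap} if an old task is executed. By (\ref{error}), the new task is selected with probability at most $B(y/b)^\gamma$ when $y<b$. An old task is selected with probability at most $B(b/y)^\gamma$ when $y>b$. Averaging over $y$ gives
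\begin{equation}
\Big(1-\frac{B}{\gamma+1}\Big)b\leq\Pr({\rm swap}\mid{\rm history})\leq\Big(1+\frac{B}{\gamma-1}\Big)b\ ,
\label{swap}
\end{equation}
and the first coefficient is positive under our assumption.

Let $\Psi$ be the sum of the $\zeta$-th powers of the old priorities, with $0<\zeta<\gamma-1$. It changes only at swaps, and its change in one step is
\[
\Delta\Psi=(y^\zeta-x_{\max}^\zeta)+(x_{\max}^\zeta-x_{\rm sel}^\zeta)\ .
\]
The first term has mean $-\zeta b^{1+\zeta}/(1+\zeta)$. Given $y$, the second has mean $\int_0^{x_{\max}}\zeta z^{\zeta-1}\Pr(x_{\rm sel}\leq z)\,dz$. No priority lies strictly between $b$ and $x_{\max}$, so the probability here is at most $B(\min\{z,b\}/x_{\max})^\gamma$. Integrating over $z$ and $y$, we find
\[
\langle\Delta\Psi\mid{\rm history}\rangle\leq\zeta\,b^{1+\zeta}\Big[-\frac{1}{1+\zeta}+\frac{B\gamma}{(\gamma+\zeta)(\gamma-1)}+\frac{B}{(\gamma-1)(\gamma-1-\zeta)}\Big]\ .
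\]
As $\zeta\to0$ the bracket tends to $-1+B\gamma/(\gamma-1)^2<0$. Fix $\zeta$ for which it is negative. By (\ref{swap}) and $b^\zeta\leq\Psi\leq Lb^\zeta$, each swap then reduces the conditional mean of $\Psi$ by a fixed factor. If $b_k$ is the value of $b$ after the $k$-th swap, $\langle b_k^\zeta\rangle$ therefore decays exponentially in $k$.

In the other direction, a swap keeps the new task, so that $b_{k+1}\geq y$. By (\ref{swap}), given the history and a swap, the probability that $y\leq zb_k$ is $O(z)$. Hence $\langle b_k^{-1/2}\rangle$ grows at most exponentially. By Markov's inequality and the Borel--Cantelli lemma, $\ln(1/b_k)/k$ eventually lies between two positive constants.

Let $T_k$ be the number of steps from the $k$-th swap to the next. By (\ref{swap}) and the Borel--Cantelli lemma, eventually $k^{-2}\leq b_kT_k\leq k^2$. So $(\ln T_k)/k$ also lies eventually between two positive constants. Except at the first step, the delayed tasks are precisely those executed at swaps. The task executed at swap $k+1$ has waited at least $T_k$ steps, and it is executed at step $T_0+\dots+T_k$. Both its waiting time and the step of its execution therefore lie between two exponentials in $k$, which gives (\ref{universal}). \hfill$\square$

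\medskip
These results show why the estimate $\alpha=1+1/\gamma$ fails beyond $\gamma=1$. Tasks of very low priority then block most of the list, and a task is delayed mainly when two slots are active together. For $1<\gamma\leq2$ such encounters recur at every fixed duration. They produce every exponent between $1$ and $2$, including the value $3/2$ usually associated with lists of variable length \cite{group}. For $\gamma>2$ each scale of waiting times receives the same finite mean number of tasks, which is the $1/\tau$ law.

Since only the behavior of $\nu$ near zero was used, Theorems 1 and 2 also cover the logit rule $w=e^{\gamma x}$, for priorities $x\leq0$ with $\Pr(x\leq-z)\sim ce^{-z}$. Throughout, $L$ has been fixed and the priorities have been independent and constant in time. It remains to be determined whether the phase with $\alpha=1$ persists when priorities change with age or when neighboring tasks interact, two extensions raised in Ref.~\cite{vazquez}.

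\end{document}
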